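# Online Non-Monotone DR-Submodular Maximization Without a Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-monotone objectives whose gradient decreases in the order of a convex cone, in particular the semidefinite order. Such orders generally have no meets, joins, or coordinates, and these are the basis of known guarantees. Over the matrix interval $0\preceq X\preceq I$, and over the unit interval of every symmetric cone, we attain coefficient $1/2$, which is optimal. Over the unit interval of an arbitrary cone we attain $\sqrt2-1$. This is also optimal under the endpoint normalization used by double greedy. For nonnegative objectives over down-closed convex sets of matrices we attain $0.333$. We also prove that $0.435$ requires exponentially many queries, even with one packing constraint. The corresponding vector problem admits $0.4641$, so noncommutativity is free without constraints and provably costly with them. All three algorithms work against adversarial objectives. Each uses one gradient query and one projection per round and has $O(DB\sqrt T)$ approximate regret, where $D$ is the diameter and $B$ bounds the gradient.

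## 1 Introduction

Diminishing returns (DR) refer to an order: a larger allocation has a smaller gradient. When the allocation is a covariance matrix, a measurement operator, or a subspace, the natural order is the semidefinite one. DR objectives in that order include cut functions of quantum channels, determinantal hypergraph cuts, and negated Hartree–Fock energies with repulsive interactions. In general they are neither concave nor monotone.

For the coordinatewise order, non-monotone maximization is now well understood. The optimal coefficient over a box is $1/2$ (Feige et al., 2011; Buchbinder et al., 2015; Niazadeh et al., 2020). Over down-closed sets, Aggarwal & Lu (2026a) passed $1/e$ online by a first-order inequality valid for every comparator. Inequalities of this kind have since given $4/9$ (Aggarwal & Lu, 2026b), $2\sqrt3-3$ (Aggarwal & Du, 2026), and a variational description of the optimal coefficient (Chen et al., 2026).

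We ask how much of this theory comes from diminishing returns, and how much from the lattice structure of $\mathbb R^d$. Our first answer is the following inequality. For every DR function on the matrix interval and every state $X$, there is an explicit matrix $G(f,X)$ such that

$$f\Big(\frac X2+\frac I4\Big)\ \ge\ \frac12f(O)+\frac{f(0)+f(I)}4-\langle G(f,X),O-X\rangle\qquad(0\preceq O\preceq I).\tag{1}$$

The comparator $O$ need not commute with $X$. We then show that the coefficient $1/2$ fails for general cones, and that the constrained vector guarantees $4/9$ and $2\sqrt3-3$ fail for matrices. To our knowledge, no earlier work gives guarantees or thresholds for non-monotone DR maximization in a cone order that is not a lattice.

**Why matrices are harder than vectors.** Vector analyses write $o-x$ as an upward move minus a downward move, both staying in the cube when started from $x$. This already fails for $2\times2$ matrices. Let $X$ and $O$ project onto distinct non-orthogonal lines. Every upward move from $X$ is a multiple of $I-X$, and every downward move is a multiple of $X$. Their difference commutes with $X$, so it cannot equal $O-X$.

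**Technical novelty: a square that restores positivity.** Double greedy uses products such as $(1-r_i)o_i\ge0$. The symmetrized product of two positive semidefinite matrices need not be positive semidefinite. However, for an affine action map the scalar argument has unused slack proportional to $(x-\frac12)^2$. This slack completes the symmetrized product to a sum of positive terms, with no loss in the coefficient.

**Technical novelty: a join between two tangents.** Under constraints we replace the coordinatewise maximum by a rational matrix join. The join is nonlinear in the comparator, but it lies between two affine maps that nearly agree at the current state. We apply one map to the positive part of the gradient and the other to its negative part. Nonnegativity of the objective pays for the difference.

**Contributions.**

1. We prove comparator-uniform inequalities for symmetric cones, arbitrary cones, and down-closed matrix sets (Theorems 3.2, 3.3, and 3.6).
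2. We implement each with one gradient query per round and no explicit dimension factor in the regret (Theorem 5.1).
3. We prove matching lower bounds for the first two coefficients, and a strict separation between matrices and vectors under down-closed constraints (Theorem 6.1). We do not determine the exact down-closed matrix threshold.
4. We obtain the classical offline coefficients $1/e$ and $1-1/e$ under unitarily invariant constraints, such as a trace budget (Theorem 7.2).

**Relation to prior techniques.** The hybrid path descends from double greedy (Buchbinder et al., 2014; 2015), and the constrained trajectory from measured continuous greedy (Feldman et al., 2011). The join is built from parallel addition (Anderson & Duffin, 1969). The passage from a comparison to regret follows Pedramfar & Aggarwal (2024) and Aggarwal & Lu (2026a). The lower bounds use the hiding method of Feige et al. (2011) and Vondrák (2013), together with the first-order balance idea of Chen et al. (2026). Appendix A discusses other related work.

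**Table 1.** Coefficients with polynomially many queries. The first two rows are prior work.

| Order | Feasible set | Attained | Impossible above |
|---|---|---|---|
| Coordinatewise | Box | $1/2$ | $1/2$ |
| Coordinatewise | Down-closed | $0.4641$ | $0.4705$ |
| Symmetric cones | Unit interval | $\mathbf{1/2}$ | $1/2$ |
| Arbitrary cones | Unit interval | $\mathbf{\sqrt2-1}$ | $\mathbf{\sqrt2-1}$ ($4/9$ if $f\ge0$) |
| Semidefinite | Down-closed | $\mathbf{0.333}$ | $\mathbf{0.435}$ |

## 2 Problem and feedback model

Let $\mathcal C$ be a closed, convex, pointed cone in a finite-dimensional Euclidean space. Write $x\preceq y$ when $y-x\in\mathcal C$. Fix an interior point $\mathbf 1$ of $\mathcal C$, and let $Q=\{x:0\preceq x\preceq\mathbf 1\}$ be the unit interval. A $C^1$ function $f:Q\to\mathbb R$ is *DR* if

$$x\preceq y\ \Longrightarrow\ \langle\nabla f(x)-\nabla f(y),p\rangle\ge0\quad\text{for all }p\in\mathcal C.\tag{2}$$

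For $C^2$ functions this means $\nabla^2f[p,q]\le0$ for all $p,q\in\mathcal C$. A DR function is concave on every segment with comparable endpoints. In particular,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle\qquad(x\preceq y).\tag{3}$$

A *symmetric cone* is the cone of squares of a Euclidean Jordan algebra, with product $\circ$ and identity $\mathbf 1$. We use two standard facts (Faraut & Korányi, 1994, Chapter III). For $a\in Q$, we have $a^2\preceq a$, and the map $z\mapsto a\circ z$ is self-adjoint with spectrum in $[0,1]$. Orthants, second-order cones, semidefinite cones, and their products are symmetric.

In the *matrix case*, the space consists of real symmetric or complex Hermitian matrices. Then $\mathbf 1=I$, $\langle A,A'\rangle=\operatorname{tr}AA'$, and $A\circ A'=(AA'+A'A)/2$.

**Examples.** The following matrix functions are DR.

- *Directed cuts.* Let $f(Z)=\langle\Phi(Z),I-Z\rangle$, where $\Phi$ is linear and preserves positive semidefiniteness. The Hessian is $-\langle\Phi(P),P'\rangle-\langle\Phi(P'),P\rangle$.
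- *Hypergraph cuts.* Let $f(Z)=\sum_V[1-\det Z_V-\det(I-Z_V)]$, where $Z_V$ is the compression to a nonzero subspace $V$. By Cauchy–Binet, $\det(A+sP+tP')$ has nonnegative coefficients when $A,P,P'\succeq0$. This gives the Hessian sign.
- *Negated Hartree–Fock energies.* Let $f(Z)=-\operatorname{tr}(hZ)-\operatorname{tr}(W(Z\otimes Z))$, where $W\succeq0$ is supported on antisymmetric tensors. The Hessian is $-\operatorname{tr}W(P\otimes P'+P'\otimes P)$.

**Feedback.** The feasible set $\mathcal K\subseteq Q$ is compact and convex, has diameter $D>0$, and comes with a projection oracle. In round $t$ the learner plays $p_t\in\mathcal K$ and earns $f_t(p_t)$. It then receives the exact gradient of $f_t$ at one point of its choice in $Q$. Each $f_t$ is DR, and $\|\nabla f_t\|\le B$ with $B>0$.

An oblivious adversary selects all objectives at the start. An adaptive adversary may use earlier rounds but not the current random draws, and we assume its rewards are integrable. Define

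$$\mathrm{Reg}_\alpha(T)=\mathbb E\Big[\alpha\max_{o\in\mathcal K}\sum_{t=1}^Tf_t(o)-\sum_{t=1}^Tf_t(p_t)\Big].$$

We call $\mathcal K$ *down-closed* if $x\in\mathcal K$ and $0\preceq y\preceq x$ imply $y\in\mathcal K$.

## 3 Comparator-uniform first-order comparisons

We seek an action $p(x)$, independent of $f$, and a field $G(f,x)$, independent of $o$, such that

$$\alpha f(o)-f(p(x))\le\langle G(f,x),o-x\rangle\qquad(x,o\in Q).\tag{4}$$

### 3.1 A straight-line interval comparison

The first lemma reduces the comparison to two cone memberships that do not involve $f$. For $\lambda,\mu\ge0$, put

$$\gamma=\frac1{1+\lambda+\mu},\qquad r=\gamma(x+\mu\mathbf 1)\in Q.$$

**Lemma 3.1.** *Let $M$ be a self-adjoint linear map, and suppose that*

$$P=\lambda r+M(o-x),\qquad N=\mu(\mathbf 1-r)-(\mathrm{Id}-M)(o-x)$$

*both belong to $\mathcal C$. Then every DR function satisfies*

$$\gamma\big[f(o)+\lambda f(0)+\mu f(\mathbf 1)\big]-f(r)\le\langle G(f,x),o-x\rangle,\tag{5}$$

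*where*

$$G(f,x)=\gamma\int_0^1\big[M\nabla f(vr)+(\mathrm{Id}-M)\nabla f(vr+(1-v)\mathbf 1)\big]\,dv.\tag{6}$$

*Proof.* The definition of $r$ gives $P-N=o-r$. The three points

$$L_v=vr,\qquad H_v=vr+(1-v)o,\qquad U_v=vr+(1-v)\mathbf 1$$

lie in $Q$ and satisfy $L_v\preceq H_v\preceq U_v$. By (2),

$$f(o)-f(r)=\int_0^1\langle\nabla f(H_v),P-N\rangle\,dv\le\int_0^1\big[\langle\nabla f(L_v),P\rangle-\langle\nabla f(U_v),N\rangle\big]\,dv.$$

We have $\dot L_v=r$ and $\dot U_v=-(\mathbf 1-r)$. The right side therefore equals

$$\lambda[f(r)-f(0)]+\mu[f(r)-f(\mathbf 1)]+\gamma^{-1}\langle G(f,x),o-x\rangle.$$

Multiply by $\gamma$ and rearrange. □

### 3.2 Completing the square

For $\zeta\in(0,1)$, choose

$$\lambda=\frac12\sqrt{\frac{1-\zeta}\zeta},\qquad\mu=\frac12\sqrt{\frac\zeta{1-\zeta}},\qquad\text{so that}\quad\gamma=\gamma_\zeta=\frac{2\sqrt{\zeta(1-\zeta)}}{1+2\sqrt{\zeta(1-\zeta)}}.$$

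Then $\lambda\mu=1/4$ and $r=\gamma x+(1-\gamma)\zeta\mathbf 1$. Thus $r$ is feasible whenever $x$ and $\zeta\mathbf 1$ are.

**Theorem 3.2 (Symmetric cones).** *In a symmetric cone, (5) holds for all $x,o\in Q$ with these parameters and $Mz=(\mathbf 1-r)\circ z$. In particular, $\zeta=1/2$ gives (1).*

*Proof.* Put $u=x-\mathbf 1/2$. Then

$$\mathbf 1-r=\gamma\big((1+\lambda)\mathbf 1-x\big)=\gamma\big((\lambda+\tfrac12)\mathbf 1-u\big),$$

and hence

$$\lambda r-(\mathbf 1-r)\circ x=\gamma(x^2-x+\lambda\mu\mathbf 1)=\gamma u^2.$$

It follows that

$$P/\gamma=u^2-u\circ o+(\lambda+\tfrac12)o=\Big(u-\frac o2\Big)^2+\Big(\lambda+\frac14\Big)o+\frac{o-o^2}4.\tag{7}$$

Each of the last three terms lies in $\mathcal C$. Replacing $(x,o,\lambda,\mu)$ by $(\mathbf 1-x,\mathbf 1-o,\mu,\lambda)$ changes $r$ to $\mathbf 1-r$ and $P$ to $N$. So $N\in\mathcal C$ as well, and Lemma 3.1 applies. □

A general cone has no squares. There, $P$ and $N$ can be assembled from $o$, $x$, and their complements, at the price of a smaller coefficient.

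**Theorem 3.3 (Arbitrary cones).** *In every cone, (5) holds for all $x,o\in Q$ with $\lambda=\mu=1/\sqrt2$ and $M=\mathrm{Id}/2$. Here $\gamma=\sqrt2-1$ and $r=\gamma x+(1-\gamma)\mathbf 1/2$.*

*Proof.* The identities $2\lambda\gamma=1-\gamma$ and $\lambda(1-\gamma)=\gamma$ give

$$2P=o+\gamma(\mathbf 1-x),\qquad 2N=(\mathbf 1-o)+\gamma x.$$

Both vectors lie in $\mathcal C$. □

### 3.3 A feasible trajectory comparison for matrices

A down-closed set need not contain a substantial multiple of $I$, so we now need an action below the state. Fix $c\in(0,1]$ and a matrix $Z$ such that $\Delta=I-Z$ satisfies $cI\preceq\Delta\preceq I$. For $\theta\in\{c,1\}$ and $O\in Q$, define

$$J_\theta(O)=\Delta O^{1/2}\big[\theta(I-O)+O^{1/2}\Delta O^{1/2}\big]^{-1}O^{1/2}\Delta.\tag{8}$$

The bracket is at least $cI$. Hence $J_\theta$ is continuous, and $0\preceq J_1(O)\preceq J_c(O)$.

**Lemma 3.4 (Join).** *The matrix $W=Z+J_1(O)$ satisfies $Z\preceq W$ and $O\preceq W\preceq O+(1-c)(I-O)$. Every nonnegative DR function obeys*

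$$cf(O)\le f(W)\le f(Z)+\langle\nabla f(Z),J_1(O)\rangle.\tag{9}$$

**Lemma 3.5 (Two tangents).** *Suppose $X\in Q$ commutes with $Z$. Put*

$$M_\theta=\Delta\big(\theta(I-X)+X\Delta\big)^{-1},\qquad T_\theta(O)=J_\theta(X)+\theta M_\theta(O-X)M_\theta.$$

*Then $T_1(O)\preceq J_1(O)\preceq T_c(O)$ for every $O\in Q$, and*

$$J_c(X)-J_1(X)\preceq\frac{1-\sqrt c}{1+\sqrt c}\,\Delta.\tag{10}$$

Both lemmas are proved in Appendix B. For $x\in[0,1]$ and $v\ge0$, let $\delta_v(x)$ be the unique positive solution of

$$x(e^v\delta-1)+(1-x)\ln\delta=0.\tag{11}$$

Apply this scalar map to the eigenvalues of $X$, and set $\Delta_v=\delta_v(X)$ and $Z_v=I-\Delta_v$. At time $v$ we use the preceding notation with $Z=Z_v$ and $c=e^{-v}$.

Let $S_+-S_-$ be the decomposition of $\Delta_v^{1/2}\nabla f(Z_v)\Delta_v^{1/2}$ into positive and negative parts. Define

$$A_\pm=\Delta_v^{-1/2}S_\pm\Delta_v^{-1/2},\qquad g_v=cM_cA_+M_c-M_1A_-M_1,\qquad\omega(v)=e^v\cosh^4(v/4).$$

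**Theorem 3.6 (Down-closed matrix comparison).** *We have $0\preceq Z_v\preceq X$ for $0\le v\le\ln2$. For every nonnegative DR function, (4) holds with*

$$p(X)=Z_{\ln2},\qquad G(f,X)=\int_0^{\ln2}\frac{\omega(v)}{\omega(\ln2)}\,g_v\,dv,\qquad\alpha=\alpha_\downarrow=\frac{12\ln2+8\sqrt2+3}{34+24\sqrt2}>0.333.$$

*Proof sketch.* The trajectory has velocity $J_c(X)$. In (9), use the upper tangent against $A_+$ and the lower tangent against $A_-$. Nonnegativity gives $\langle A_-,\Delta_v\rangle\le f(Z_v)$, so (10) bounds the mismatch by $\tanh(v/4)f(Z_v)$. The resulting differential inequality has integrating factor $\omega$. Appendix B.3 contains the full argument. □

## 4 The one-query online algorithm

The comparisons give (4), with $p(x)\in\mathcal K$ for every $x\in\mathcal K$, in three settings.

| Setting | Order and feasible set | Sign assumption | Coefficient $\alpha$ |
|---|---|---|---|
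| (S) | Symmetric cone, $\zeta\mathbf 1\in\mathcal K$ | $(1-\zeta)f_t(0)+\zeta f_t(\mathbf 1)\ge0$ | $\gamma_\zeta$ |
| (A) | Arbitrary cone, $\mathbf 1/2\in\mathcal K$ | $f_t(0)+f_t(\mathbf 1)\ge0$ | $\sqrt2-1$ |
| (D) | Matrices, $\mathcal K$ down-closed | $f_t\ge0$ on $Q$ | $\alpha_\downarrow$ |

**Algorithm 1.** Fix $x_1\in\mathcal K$ and $\eta=D/(B\sqrt T)$. In round $t$:

1. Play $p_t=p(x_t)$.
2. Draw an estimate $\widehat G_t$ of $G(f_t,x_t)$ as described below.
3. Set $x_{t+1}=\Pi_{\mathcal K}(x_t+\eta\widehat G_t)$.

### 4.1 Sampling the interval field

In settings (S) and (A), draw $v$ uniformly from $[0,1]$ and select one of the two terms in (6) by a fair coin. Return that term multiplied by $2\gamma$. This estimate is unbiased. Since $M$ and $\mathrm{Id}-M$ are contractions and $\gamma\le1/2$, its norm is at most $B$. The query lies in $Q$, and is therefore feasible when $\mathcal K=Q$.

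### 4.2 Sampling the trajectory field

In setting (D), draw $v$ with density $e^v$ on $[0,\ln2]$. Return $g_v\cosh^4(v/4)/\omega(\ln2)$. This estimate is unbiased, and its only query is at the feasible point $Z_v$.

In operator norm, $M_c\Delta_v^{-1/2}$ is at most $1/c$ and $M_1\Delta_v^{-1/2}$ is at most $1/\sqrt c$. The two terms whose difference is $g_v$ are positive semidefinite, so their inner product is nonnegative. Hence

$$\|g_v\|^2\le c^{-2}\big(\|S_+\|^2+\|S_-\|^2\big)\le4B^2.$$

The scalar multiplier is at most $1/2$, so again $\|\widehat G\|\le B$.

## 5 Online regret from the first-order comparisons

**Theorem 5.1.** *In each of the settings (S), (A), and (D), Algorithm 1 has $\mathrm{Reg}_\alpha(T)\le DB\sqrt T$ against oblivious adversaries. Against adaptive adversaries it has $\mathrm{Reg}_\alpha(T)\le2DB\sqrt T$.*

*Proof.* For $o\in\mathcal K$, projection gives

$$\|x_{t+1}-o\|^2\le\|x_t-o\|^2-2\eta\langle\widehat G_t,o-x_t\rangle+\eta^2B^2.$$

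Summing shows that $\sum_t\langle\widehat G_t,o-x_t\rangle\le DB\sqrt T$ for all $o$ at once. Let $o^*$ be a hindsight maximizer, and put $\epsilon_t=G(f_t,x_t)-\widehat G_t$. By (4),

$$\mathrm{Reg}_\alpha(T)\le DB\sqrt T+\mathbb E\Big\langle\sum_t\epsilon_t,\,o^*-x_1\Big\rangle+\mathbb E\sum_t\langle\epsilon_t,x_1-x_t\rangle.$$

The $\epsilon_t$ are martingale differences with $\mathbb E\|\epsilon_t\|^2\le B^2$. Since $x_t$ is fixed before the draw, the last term vanishes. The middle term vanishes when $o^*$ is fixed in advance. In general it is at most $D(\mathbb E\|\sum_t\epsilon_t\|^2)^{1/2}\le DB\sqrt T$. □

## 6 Oracle lower bounds

The following bounds concern the offline problem. The cone and the feasible set are public, and computation is unrestricted. A query anywhere in $Q$ returns both the value and the gradient.

**Theorem 6.1.** *Fix $\varepsilon>0$. In each case below, for infinitely many $n$, a randomized algorithm with expected ratio $\rho+\varepsilon$ on all DR objectives of the stated type needs $\exp(\Omega_\varepsilon(n))$ queries.*

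*(a) For $n\times n$ matrices, $\mathcal K=Q$, and $f\ge0$, take $\rho=1/2$.*

*(b) For an explicit polyhedral cone in $\mathbb R^{n+1}$, $\mathcal K=Q$, and $f(0)=f(\mathbf 1)=0$, take $\rho=\sqrt2-1$. If also $f\ge0$, take $\rho=4/9$.*

*(c) For $n\times n$ matrices, $f\ge0$, and $\mathcal K=\{Z\in Q:\operatorname{tr}(EZ)\le m\}$ with an explicit diagonal projection $E$ and budget $m$, take*

$$\rho=\frac{q-\ln q-1/3}{\ln7}<0.4344,\qquad q=\frac98\Big(\ln9-\frac23\Big).$$

*Proof sketch.* Parts (a) and (b) hide a convex quadratic term that is inactive at every likely query. Part (c) places the optimum's value in an off-diagonal block. A rotation by angle $\vartheta$ uses only about $\vartheta^2$ of the budget but creates off-diagonal entries of order $\vartheta$. The logarithm of a Schur complement rewards those entries while preserving DR. Its derivative in them vanishes at every symmetric point. Appendix C proves all three parts. □

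By repeating one objective, the same bounds apply to learners with polynomially many queries per round and regret $\mathrm{poly}(n,D,B)\,T^{1-\Omega(1)}$.

## 7 Offline specialization and subspace constraints

**Corollary 7.1.** *In each setting of Section 4, $N$ gradient queries and $N$ projections produce a feasible point of expected value at least $\alpha\,\mathrm{OPT}-DB/\sqrt N$.*

*Proof.* Run Algorithm 1 on a constant sequence and return a uniformly random played action. □

**Playing subspaces.** The hypergraph and Hartree–Fock examples are affine along every rank-one direction. Given $p=\sum_ip_iu_iu_i^*$ in an orthonormal eigenbasis, keep each $u_i$ independently with probability $p_i$. Such an objective is affine in each $p_i$, so the projection onto the kept vectors has expected value $f(p)$. Over $\mathcal K=Q$, coefficient $1/2$ is therefore attained by orthogonal projections, both online and offline.

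**Invariant constraints.** The matrix form of a cardinality constraint is $\operatorname{tr}Z\le k$. It is invariant under unitary conjugation (orthogonal conjugation in the real case). For such sets the join can be used directly, without the tangents.

**Theorem 7.2.** *Let $\mathcal K$ be down-closed and unitarily invariant. Let $f\ge0$ be DR with $L$-Lipschitz gradient. For $N\ge2$, using $N$ gradient queries and $N$ linear maximizations over $\mathcal K$, one can find $Z\in\mathcal K$ with*

$$f(Z)\ge\mathrm{OPT}/e-LD^2/(2N).$$

*If $f$ is monotone, the coefficient is $1-1/e$.*

*Proof.* Start at $Z_0=0$ and write $\Delta_k=I-Z_k$. Choose $V_k\in\mathcal K$ to maximize $\langle\nabla f(Z_k),\Delta_k^{1/2}V\Delta_k^{1/2}\rangle$, and put

$$Z_{k+1}=Z_k+\tfrac1N\Delta_k^{1/2}V_k\Delta_k^{1/2}.$$

Then $c_kI\preceq\Delta_k\preceq I$, where $c_k=(1-1/N)^k$. The direction $\Delta_k^{1/2}V_k\Delta_k^{1/2}$ has the same spectrum as $V_k^{1/2}\Delta_kV_k^{1/2}\preceq V_k$. It therefore lies in $\mathcal K$, and so does the average $Z_N$.

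Let $O$ be optimal. With $Z=Z_k$, put $O'=\Delta_k^{-1/2}J_1(O)\Delta_k^{-1/2}$ and $A=O^{1/2}\Delta_kO^{1/2}\preceq O$. By (8), $O'$ has the spectrum of $(I-O+A)^{-1}A$. For $u\ne0$,

$$\frac{u^*Au}{u^*(I-O+A)u}\le\frac{u^*Ou}{u^*u}.$$

By Courant–Fischer, the ordered eigenvalues of $O'$ are at most those of $O$. Thus $O'\in\mathcal K$. Lemma 3.4 and smoothness now give

$$f(Z_{k+1})\ge(1-\tfrac1N)f(Z_k)+\tfrac{c_k}Nf(O)-\tfrac{LD^2}{2N^2}.$$

Unrolling gives coefficient $(1-1/N)^{N-1}\ge1/e$. For monotone $f$, the relation $W\succeq O$ allows $c_k$ to be replaced by $1$. The coefficient becomes $1-(1-1/N)^N\ge1-1/e$. □

## 8 Conclusion

Diminishing returns alone guarantee $\sqrt2-1$ on an order interval, and under the endpoint normalization they guarantee no more. Squares suffice to recover $1/2$, so the optimal unconstrained guarantee extends to matrices. The best guarantees under packing constraints do not extend. Two thresholds remain open: down-closed matrix sets, between $0.333$ and $0.435$, and everywhere nonnegative objectives on arbitrary cones, between $\sqrt2-1$ and $4/9$.

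## A Additional related work

**Other orders.** Bian et al. (2017) extend DR maximization to cones that induce lattices, which excludes the semidefinite cone. Eghbali et al. (2018) use the matrix form of (2) for competitive allocation with monotone concave objectives. Nakashima & Maehara (2019) study a different, discrete DR condition on lattices of subspaces. For Hartree–Fock energies, lossless passage to projections is the idea behind the variational principle of Lieb (1981).

**Vector guarantees.** Roughgarden & Wang (2018) attain $1/2$ online for unconstrained set functions. At $\zeta=k/n$, the coefficient $\gamma_\zeta$ equals that of continuous double greedy for a cardinality constraint (Buchbinder et al., 2014). Aggarwal & Lu (2026b) use a feasible diagonal point to strengthen online comparisons, and prove the vector upper bound in Table 1. The update in Algorithm 1 is that of Zinkevich (2003).

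## B Complete proof of the trajectory comparison

### B.1 Proof of Lemma 3.4

The relation $Z\preceq W$ follows from $J_1(O)\succeq0$. For the other order relations, continuity lets us assume $0\prec O\prec I$. Put $R=I-O$. Then $J_1(O)=\Delta(O^{-1}-I+\Delta)^{-1}\Delta$ and $(O^{-1}-I)^{-1}=R^{-1}-I$. The Woodbury identity gives

$$I-W=\Delta-J_1(O)=(R^{-1}+\Delta^{-1}-I)^{-1}.$$

Moreover,

$$0\preceq\Delta^{-1}-I\preceq(c^{-1}-1)I\preceq(c^{-1}-1)R^{-1}.$$

Inversion reverses the order, so $cR\preceq I-W\preceq R$, as claimed.

Now let $O\in Q$ be arbitrary. If $c=1$, then $W=O$. Otherwise $W'=O+(W-O)/(1-c)$ satisfies $O\preceq W'\preceq I$. Concavity on this segment gives

$$f(W)\ge cf(O)+(1-c)f(W')\ge cf(O).$$

The second inequality in (9) is (3). □

### B.2 Proof of Lemma 3.5

Put $F=\Delta-\theta I$ and $E=O-X$. Moving $O^{1/2}$ through the inverse in (8) gives $J_\theta(O)=\Delta j(O)\Delta$, where

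$$j(O)=O(\theta I+FO)^{-1}=(\theta I+OF)^{-1}O.$$

Using the first form for $O$ and the second for $X$,

$$j(O)-j(X)=\theta(\theta I+XF)^{-1}E(\theta I+FO)^{-1}.$$

Substitute the resolvent identity

$$(\theta I+FO)^{-1}=(\theta I+FX)^{-1}-(\theta I+FO)^{-1}FE(\theta I+FX)^{-1}.$$

Since $X$ and $\Delta$ commute, we obtain

$$J_\theta(O)-T_\theta(O)=-\theta M_\theta E\,\big[(\theta I+FO)^{-1}F\big]\,EM_\theta.$$

Write $F=\pm C^2$ with $C\succeq0$. The sign is positive for the upper tangent $\theta=c$ and negative for the lower tangent $\theta=1$. The bracket equals $\pm C(\theta I\pm COC)^{-1}C$.

The inverted matrix is positive definite. In the negative case this holds because $COC\preceq C^2=Z\prec I$. Therefore $J_c(O)\preceq T_c(O)$ and $T_1(O)\preceq J_1(O)$. Together with $J_1(O)\preceq J_c(O)$, this proves the first claim.

For (10), diagonalize $X$ and $\Delta$ together. For an eigenvalue pair $(x,\delta)$, put $a=x\delta$ and $b=1-x$. The corresponding eigenvalue of $\Delta^{-1}(J_c(X)-J_1(X))$ is

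$$\frac a{a+cb}-\frac a{a+b}=\frac{(1-c)ab}{(a+cb)(a+b)}\le\frac{1-c}{(1+\sqrt c)^2},$$

because $a^2+cb^2\ge2\sqrt c\,ab$. □

### B.3 Proof of Theorem 3.6

**The trajectory.** The left side of (11) has positive derivative in $\delta$. It is nonpositive at $e^{-v}$ and nonnegative at $1$. Thus it has a unique root, which lies in $[e^{-v},1]$, is smooth in $v$, and equals $1$ at $v=0$. Differentiation gives

$$-\dot\delta_v=\frac{x\delta_v^2}{x\delta_v+e^{-v}(1-x)},\qquad\text{that is,}\qquad\dot Z_v=J_c(X).$$

Inserting $\ln\delta\le\delta-1$ into (11) gives $\delta_v\ge1/(1+x(e^v-1))$. For $v\le\ln2$ this is at least $1/(1+x)\ge1-x$. Hence $0\preceq Z_v\preceq X$.

**The negative gradient.** Let $E_-$ project onto the range of $S_-$. The point $Z_v+\Delta_v^{1/2}E_-\Delta_v^{1/2}$ lies between $Z_v$ and $I$. Its value is nonnegative, so (3) gives

$$\langle A_-,\Delta_v\rangle=\operatorname{tr}S_-\le f(Z_v).\tag{12}$$

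**The differential inequality.** We have $\nabla f(Z_v)=A_+-A_-$ with $A_\pm\succeq0$. By Lemma 3.5,

$$\begin{aligned}\langle\nabla f(Z_v),J_1(O)\rangle&\le\langle A_+,T_c(O)\rangle-\langle A_-,T_1(O)\rangle\\&=\langle\nabla f(Z_v),J_c(X)\rangle+\langle A_-,J_c(X)-J_1(X)\rangle+\langle g_v,O-X\rangle.\end{aligned}$$

For $c=e^{-v}$, the factor in (10) is $\tanh(v/4)$. Combining (9), (10), and (12),

$$e^{-v}f(O)\le\frac d{dv}f(Z_v)+\big(1+\tanh(v/4)\big)f(Z_v)+\langle g_v,O-X\rangle.$$

**Integration.** Multiply by $\omega$, which satisfies $\dot\omega=(1+\tanh(v/4))\omega$, and integrate:

$$f(O)\int_0^{\ln2}\cosh^4(v/4)\,dv\le\omega(\ln2)\big[f(p(X))+\langle G(f,X),O-X\rangle\big]-f(0).$$

The identity $8\cosh^4(v/4)=3+4\cosh(v/2)+\cosh v$ shows that the integral is $(12\ln2+8\sqrt2+3)/32$. It also gives $\omega(\ln2)=(34+24\sqrt2)/32$. Since $f(0)\ge0$, the theorem follows. □

## C Complete proofs of the lower bounds

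### C.1 Hiding an objective

**Lemma C.1.** *Let $f$ be a random objective with $f\le C$, where $C\ge0$. Let $f_0$ be fixed, with $\max_{\mathcal K}f_0\ge0$. Suppose that at each fixed point of $Q$, the values and gradients of $f$ and $f_0$ agree with probability at least $1-\pi$. Then the output $z$ of any algorithm making at most $R$ queries satisfies*

$$\mathbb Ef(z)\le\max_{\mathcal K}f_0+C(R+1)\pi.$$

*Proof.* Fix the algorithm's random bits and run it on $f_0$. This determines at most $R$ queries and one output, independently of $f$. With probability at least $1-(R+1)\pi$, the objectives agree at all these points. In that event the two runs coincide and $f(z)=f_0(z)$. □

In each application below, $C$ does not depend on $n$, and $\pi=e^{-\Omega(n)}$. It therefore suffices to compare $\max_{\mathcal K}f_0$ with the expected optimum of $f$.

### C.2 Proof of Theorem 6.1(a) and (b)

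Fix a small $\delta>0$ and put $h(s)=(|s|-\delta)_+^2$. For any $s_1,s_2$, there is $\iota\in[0,1]$ with $h'(s_2)-h'(s_1)=2\iota(s_2-s_1)$.

**Part (a).** This is the construction of Feige et al. (2011), placed on the diagonal. For independent uniform signs $\xi_i$, put

$$\tau=\frac1n\sum_i(2Z_{ii}-1),\qquad s=\frac1n\sum_i\xi_i(2Z_{ii}-1),\qquad f_0=1-\tau^2,\qquad f=f_0+h(s).$$

Along a positive semidefinite direction, the absolute change in $s$ is at most the change in $\tau$. Thus $f$ is DR, and it is nonnegative. By Hoeffding's inequality, a fixed point has $|s|\le\delta$ except with probability $2e^{-n\delta^2/2}$.

We have $f_0\le1$. At $\operatorname{diag}((1+\xi_i)/2)$, the expected value of $f$ is $1-1/n+(1-\delta)^2$. Apply Lemma C.1.

**Part (b).** Let $n=\lceil2/\delta\rceil k$, and define

$$\nu(v)=\max\{\|v\|_\infty,\|v\|_1/k\},\qquad\mathcal C=\{(t,v)\in\mathbb R\times\mathbb R^n:\nu(v)\le t\},\qquad\mathbf 1=(2,0).$$

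Then $Q=\{(t,v):\nu(v)\le\min(t,2-t)\}$. Draw a uniform $k$-element set $S\subseteq[n]$. For $\beta\in(0,1]$ and $\kappa\ge0$, put

$$a=\frac1k\sum_iv_i,\qquad s=\frac1k\sum_{i\in S}v_i,$$

$$f_0=t(2-t)+\kappa a-\beta a^2,\qquad f=f_0+(1+\beta)h(s).$$

Both endpoint values are zero.

To check (2), take two directions in $\mathcal C$ with statistics $(t,a,s)$ and $(t',a',s')$. Write $b=a-s$ and $b'=a'-s'$, so that $|s|+|b|\le t$ and $|s'|+|b'|\le t'$. Moving by the first direction changes the derivative in the second by

$$2\big[-tt'-\beta aa'+(1+\beta)\iota ss'\big].$$

For $\iota=0$ this is nonpositive. For $\iota=1$ the bracket is

$$-tt'+ss'-\beta(sb'+bs'+bb')\le-tt'+(|s|+|b|)(|s'|+|b'|)\le0.$$

The expression is affine in $\iota$, so $f$ is DR.

At a fixed point of $Q$, we have $|\mathbb Es|\le k/n\le\delta/2$. Hoeffding's inequality for sampling without replacement gives $\Pr(|s|>\delta)\le2e^{-k\delta^2/8}$. Also,

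$$\max_Qf_0\le1+\frac{\kappa^2}{4\beta},\qquad f(1,\chi_S)=1+\kappa-\beta+(1+\beta)(1-\delta)^2,$$

where $\chi_S$ is the indicator vector of $S$. As $\delta\to0$, the ratio of these bounds tends to

$$\frac{1+\kappa^2/(4\beta)}{2+\kappa}.$$

The choice $\beta=1$, $\kappa=2(\sqrt2-1)$ gives $\sqrt2-1$. The choice $\beta=3/5$, $\kappa=2/5$ gives $4/9$. For the latter choice $f\ge0$, because on $Q$

$$t(2-t)\ge\min(t,2-t)\ge|a|\ge\kappa|a|+\beta a^2.\qquad\square$$

### C.3 A symmetry gap for matrices

Let $\Gamma$ be a finite group of real orthogonal $d\times d$ matrices, and put

$$\Pi A=\frac1{|\Gamma|}\sum_{U\in\Gamma}UAU^\top.$$

The map $\Pi$ is an orthogonal projection that preserves order, trace, and the identity. For an $md\times md$ matrix $Z$, let $\bar Z$ be the average of its $m$ diagonal blocks.

**Lemma C.2.** *Let $F$ be nonnegative and DR on $[0,I_d]$, and $C^2$ on a neighborhood. Suppose that $\nabla F(A)=\Pi\nabla F(A)$ whenever $A=\Pi A$. Let $\mathcal K_0\subseteq[0,I_d]$ be compact, convex, and $\Gamma$-invariant. Let $O\in\mathcal K_0$ satisfy $F(O)>0$ and*

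$$\rho=\frac{\max\{F(A):A=\Pi A\in\mathcal K_0\}}{F(O)}<1.$$

*Then ratio $\rho+\varepsilon$ for nonnegative DR objectives over $\{Z\in[0,I_{md}]:\bar Z\in\mathcal K_0\}$ requires $e^{\Omega(m)}$ queries.*

*Proof.* We first make $F$ exactly symmetric near the fixed subspace, and then hide the symmetry.

**Smoothing.** Put $H=F-F\circ\Pi$, where $\circ$ now denotes composition, and $r(A)=\|A-\Pi A\|$. The hypothesis gives $\nabla H(A)=\nabla F(A)-\nabla F(\Pi A)$. Also $H(\Pi A)=0$. Hence $\|\nabla H\|\le Cr$ and $|H|\le Cr^2$ for a constant $C$. Since $\rho<1$, we have $r(O)>0$.

Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set

$$\chi(r)=\chi_0\big(\Lambda^{-1}\ln(r(O)/r)\big),\qquad\chi(0)=1.$$

Then $\chi=1$ for $r\le\delta:=r(O)e^{-\Lambda}$, and $r|\chi'|+r^2|\chi''|=O(1/\Lambda)$. For $\eta>0$, define

$$\widetilde F(A)=(1-\chi(r))F(A)+\chi(r)F(\Pi A)+\eta\operatorname{tr}(A)\operatorname{tr}(I-A).$$

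This function is nonnegative, and $\widetilde F(O)\ge F(O)$.

The Hessian of its first two terms is a convex combination of the Hessians of two DR functions, plus an error. The error has norm at most

$$2|\chi'|\,\|\nabla H\|+|H|\big(|\chi''|+|\chi'|/r\big)=O(C/\Lambda).$$

For $P,P'\succeq0$, the last term of $\widetilde F$ contributes $-2\eta\operatorname{tr}P\operatorname{tr}P'\le-2\eta\|P\|\|P'\|$. Thus $\widetilde F$ is DR once $\Lambda$ is large.

**Hiding.** Draw $U_1,\dots,U_m$ independently and uniformly from $\Gamma$. Define

$$A_U(Z)=\frac1m\sum_{b=1}^mU_b^\top Z_{bb}U_b,\qquad f(Z)=\widetilde F(A_U(Z)),\qquad f_0(Z)=\widetilde F(\Pi\bar Z).$$

The linear map $A_U$ preserves order and the identity, so $f$ is nonnegative and DR. We have $\Pi A_U(Z)=\mathbb EA_U(Z)=\Pi\bar Z$.

For fixed $Z$, entrywise Hoeffding bounds give $\|A_U(Z)-\Pi\bar Z\|<\delta$ with probability $1-e^{-\Omega(m)}$. In that event $f=f_0$ near $Z$.

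On the feasible set, $f_0\le\rho F(O)+\eta d^2$. The block-diagonal matrix with blocks $U_bOU_b^\top$ is feasible and has $f$-value at least $F(O)$. Choose $\eta$ small and apply Lemma C.1. □

### C.4 Proof of Theorem 6.1(c)

Fix a large integer $N$, and index rows and columns by $\{0,\dots,N\}\times[N]$. For $j\in[N]$, define the linear statistics

$$z_j=A_{(0,j),(0,j)},\qquad w=\frac1N\sum_jz_j,$$

$$y_j=\frac1N\sum_iA_{(j,i),(j,i)},\qquad s=\frac1N\sum_i\operatorname{Re}A_{(0,i),(1,i)}.$$

Put $a=9/8$ and

$$\sigma=y_1+\frac{s^2}{a-w},\qquad\phi(u)=\ln\Big(1+\frac{2N}3u\Big),\qquad\psi(w)=\ln\Big(1-\frac wa\Big)+w\ln9.$$

The objective and constraint are

$$F(A)=\psi(w)+(1-z_1)\phi(\sigma)+\sum_{j=2}^N(1-z_j)\phi(y_j),$$

$$\mathcal K_0=\Big\{0\preceq A\preceq I:\sum_jy_j\le\frac1N\Big\}.$$

The function $F$ is smooth near the interval. It is nonnegative because $\psi$ is concave with $\psi(0)=\psi(1)=0$.

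**Diminishing returns.** Let $P,P'\succeq0$, and let a subscript denote a directional derivative. Positive semidefiniteness and Cauchy–Schwarz give $s_P^2\le w_P(y_1)_P$. With $\xi=s/(a-w)$, it follows that

$$\sigma_P=(y_1)_P+2\xi s_P+\xi^2w_P\ge0,\qquad(s_P+\xi w_P)^2\le w_P\sigma_P.$$

Direct differentiation gives

$$\nabla^2\sigma[P,P']=\frac{2(s_P+\xi w_P)(s_{P'}+\xi w_{P'})}{a-w}.$$

Put $b_1=\phi'(\sigma)\sqrt{\sigma_P\sigma_{P'}}$ and $b_2=\sqrt{w_Pw_{P'}}/(a-w)$. Since $\phi''=-(\phi')^2$,

$$\nabla^2\big(\phi(\sigma)\big)[P,P']\le2b_1b_2-b_1^2\le b_2^2=-\psi''(w)\,w_Pw_{P'}.$$

The factor $1-z_1$ is affine, decreasing, and in $[0,1]$, while $\phi(\sigma)$ is increasing. The cross terms in the Hessian of their product are therefore nonpositive. Thus the first two terms of $F$ have a DR sum. Each remaining term is DR because $\phi$ is increasing and concave.

**Symmetry.** Let $\Gamma$ consist of the matrices $(1\oplus SR)\otimes R$. Here $R$ is an $N\times N$ permutation matrix, $S$ is a diagonal sign matrix, and $\oplus$ is the direct sum. This group permutes the pairs $(z_j,y_j)$ and preserves $\mathcal K_0$.

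Replacing $\sigma$ by $y_1$ in $F$ gives a $\Gamma$-invariant function. At a fixed point of $\Gamma$, sign invariance forces $s=0$. There $F$ has the same gradient as that invariant function, so the gradient hypothesis of Lemma C.2 holds.

**Symmetric values.** A feasible fixed point has $z_j=w$, $s=0$, and $y_j\le N^{-2}$ for every $j$. Put $u=1-w/a$. Then

$$F(A)\le\psi(w)+\frac23(1-w)=\frac23+\ln u+q(1-u)\le q-\ln q-\frac13,$$

where the last step is $\ln(qu)\le qu-1$.

**The hidden optimum.** Let

$$v=\sqrt{1-1/N}\,e_0+\sqrt{1/N}\,e_1,\qquad O=vv^\top\otimes(I_N-e_1e_1^\top).$$

This is an orthogonal projection. With $\vartheta=1-1/N$, its statistics are

$$z_1=0,\qquad w=\vartheta^2,\qquad y_1=\vartheta/N,\qquad s^2=\vartheta^3/N,\qquad y_j=0\quad(j\ge2).$$

Hence $O\in\mathcal K_0$. As $N\to\infty$, we have $\psi(w)\to0$ and $N\sigma\to9$, so $F(O)\to\ln7$.

Fix $N$ large in terms of $\varepsilon$ and apply Lemma C.2. The resulting constraint is $\operatorname{tr}(EZ)\le m$, where $E$ selects the coordinates $(j,i)$ with $j\ge1$ in every block. Finally, $q=1.72187\ldots$ gives $q-\ln q-1/3<0.8452$, and $\ln7>1.9459$. The limiting ratio is therefore below $0.4344$. □
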